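# Solution sets and reachable sets of Fokker–Planck–Kolmogorov inclusions of the mean field type

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the possible solution sets of Fokker–Planck–Kolmogorov inclusions of the mean field type. If the right-hand side is upper semicontinuous, has compact convex values and satisfies the standard growth conditions, then the solutions with a given initial measure form an $R_\delta$-set. We also prove a converse. Let $K$ be an $R_\delta$-set and let $f$ be a continuous map from $K$ to the probability measures on a ball. For every compactly supported initial measure, there is an equation with bounded continuous coefficients whose solution set is homeomorphic to $K$ and whose terminal measures are given by $f$. Thus a compact set of probability measures on a ball is a reachable set from such an initial measure if and only if it is a continuous image of an $R_\delta$-set. Finally, for each concave modulus of continuity that violates the Osgood condition, we construct a single autonomous McKean–Vlasov equation with additive noise and with this modulus in the measure variable. Its solution sets run through all $R_\delta$-sets, up to homeomorphism, as the initial measure varies.

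**MSC:** 34G25, 35Q84, 60H10, 54C56.

## 1. Introduction

We consider flows of probability measures $(m_t)_{t\in[0,T]}$ on $\mathbb R^d$ that satisfy the Fokker–Planck–Kolmogorov (FPK) equation

$$\partial_tm_t=L_t^*m_t,\qquad L_t\phi=b(t,\cdot)\cdot\nabla\phi+\tfrac12\operatorname{tr}\big(A(t,\cdot)\nabla^2\phi\big),\tag{1.1}$$

with coefficients subject to the constraint

$$(b(t,x),A(t,x))\in F(t,x,m_t).\tag{1.2}$$

Averboukh [3] introduced this problem under the name of an FPK inclusion of the mean field type. It covers nonlinear FPK equations with continuous coefficients, Filippov regularizations of discontinuous ones, and controlled McKean–Vlasov equations. For upper semicontinuous, convex-valued $F$ of standard growth, he proved that the set $\mathcal S_F(\nu)$ of solutions starting from $\nu$ is nonempty and compact.

Such problems usually have many solutions. We ask which sets can occur as the solution set $\mathcal S_F(\nu)$, and which can occur as the reachable set

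$$\mathcal R_F(\nu)=\{m_T:\ m\in\mathcal S_F(\nu)\}.$$

The second question is the mean field version of Pugh's funnel problem [16]. Our answers hold in every dimension $d\ge1$.

1. Under the assumptions of [3], $\mathcal S_F(\nu)$ is an $R_\delta$-set, that is, a decreasing intersection of compact contractible spaces.
2. Every $R_\delta$-set $K$ occurs, already for equations with bounded continuous coefficients and for any compactly supported $\nu$. Moreover, the terminal map $m\mapsto m_T$ can be any prescribed continuous map from $K$ to the probability measures on a ball. If the prescribed terminal measures are convolved with a Gaussian, the equation can be taken uniformly elliptic and smooth in $x$.
3. Consequently, for compactly supported $\nu$, a compact set of probability measures on a ball is a reachable set if and only if it is a continuous image of an $R_\delta$-set. Here the set itself is realized, and not only a homeomorphic copy.
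4. Consider $dX_t=b(X_t,\operatorname{Law}X_t)\,dt+dW_t$ with $b$ bounded, Lipschitz in $x$, and having a concave modulus of continuity in the measure. The Osgood condition on the modulus gives uniqueness. If it fails, one drift with this modulus produces every $R_\delta$-set as a solution set.

For example, there is an equation with bounded continuous coefficients which, starting from $\delta_0$, reaches every probability measure on the unit ball, each along exactly one solution, and reaches nothing else.

We now describe earlier work. For ordinary differential equations, Kneser [12] showed that reachable sets are connected, and Aronszajn [2] showed that solution sets are $R_\delta$. Aronszajn's theorem was extended to differential inclusions in [9, 10], and our proof of the first result adapts the outer approximation method of that literature. Pugh [16] asked which compact subsets of $\mathbb R^n$ are reachable sets of continuous vector fields, and showed that not every continuum is. Rogers [19] found obstructions coming from shape theory. As far as we know, no characterization is available in finite dimensions; see [17] for the case of Jordan curves. In infinite-dimensional Banach spaces Kneser's theorem fails and the question has a different character [8]. The mean field setting keeps Aronszajn's theorem and also has enough room for its converse. We make no claim about the finite-dimensional problem.

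First-order inclusions in Wasserstein spaces are treated in [4]. Examples of nonuniqueness for McKean–Vlasov equations go back to Scheutzow [20], and new ones were recently obtained by convex integration [13]. We know of no earlier classification of the solution sets or reachable sets of such equations. Our constructions use two classical ideas: the description of $R_\delta$-sets by inverse limits [14], and McCann's displacement interpolation [15].

Section 2 collects notation and known facts, and Section 3 states the results. Section 4 proves the $R_\delta$ property. Section 5 represents $R_\delta$-sets as inverse limits of cubes, and Section 6 uses this to build the universal equation. Section 7 develops ways of transporting a whole family of measures by one equation. They are combined in Section 8 to prescribe the terminal measures.

## 2. Preliminaries

- $S_d^+$ is the set of symmetric nonnegative $d\times d$ matrices, and $e_1$ is the first basis vector. $B_r$ is the closed ball of radius $r$ about the origin, and $\pi_r$ is the metric projection onto it. A *box* is a product of nondegenerate compact intervals.
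- We put $\mathbb I=[-1,1]$. The map $\operatorname{cut}$ truncates each coordinate of a vector to $\mathbb I$, and $P_n$ keeps the first $n$ coordinates.
- $\mathcal P_2$ is the space of probability measures on $\mathbb R^d$ with $\mathcal M_2(m)=(\int|x|^2dm)^{1/2}<\infty$. It carries the Wasserstein metric $W_2$; we also use $W_1\le W_2$. For compact $D$, $\mathcal P(D)$ is the compact set of probability measures on $D$. We write $h\sharp\alpha$ for a push-forward and $|\alpha|$ for total mass.
- We put $\eta(t)=3t^2-2t^3$ on $[0,1]$. For an interval $\Delta=[a,a']$, the function $\eta_\Delta$ equals $\eta((t-a)/(a'-a))$ on $\Delta$, equals $0$ before $\Delta$, and equals $1$ after it. Its derivative $\dot\eta_\Delta$ is Lipschitz and vanishes outside the interior of $\Delta$.
- A *modulus* is a continuous concave function $\omega:[0,\infty)\to[0,\infty)$ vanishing exactly at $0$. It is nondecreasing and subadditive, and $\omega(r)/r$ is nonincreasing.
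- An *$R_\delta$-set* is a space homeomorphic to the intersection of a decreasing sequence of compact contractible metric spaces. By [11], this agrees with Aronszajn's definition. Such a space is nonempty, compact and connected.

We use the following known results.

**Superposition principle** ([22, Theorem 2.5]; see [1, Theorem 8.2.1] for $\sigma=0$). Let $b,\sigma$ be bounded Borel functions, and let a continuous flow $m$ satisfy (1.1) with $A=\sigma\sigma^\top$. Then $dX_t=b\,dt+\sigma\,dW_t$ has a weak solution with $\operatorname{Law}X_t=m_t$. If $\sigma=0$, then $X$ is a random integral curve of $b$.

Combined with the standard theory of McKean–Vlasov equations [21], this has the following consequence. If $b(t,x,m)$ and $\sigma(t,x,m)$ are bounded, continuous, and Lipschitz in $(x,m)$ uniformly in $t$, then the nonlinear FPK equation has exactly one solution for each initial time and measure. This solution depends continuously on both.

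**Brenier potentials** ([6], [1, Section 6.2]). For a box $D=\prod_i[c_i-\rho_i,c_i+\rho_i]$, let $\lambda_D$ be the law of $(c_i+\rho_i\tanh W^i_1)_{i\le d}$, where $W$ is a standard Brownian motion. This measure is equivalent to Lebesgue measure on $D$.

For each compactly supported probability $\mu$, there is exactly one Lipschitz convex function $\varphi_\mu$ on $D$ with $\varphi_\mu(c)=0$ and $\nabla\varphi_\mu\sharp\lambda_D=\mu$. If $U\sim\lambda_D$, the pair $(U,\nabla\varphi_\mu(U))$ maximizes the expected scalar product among all couplings of $\lambda_D$ and $\mu$. Put

$$\psi_\mu(x)=\max_{u\in D}\,\big(u\cdot x-\varphi_\mu(u)\big),\qquad x\in\mathbb R^d .$$

If $\mu$ is absolutely continuous and $X\sim\mu$, then $(\nabla\psi_\mu(X),X)$ has the same law as $(U,\nabla\varphi_\mu(U))$.

On $\mathcal P(B_r)$, the maps $\mu\mapsto\varphi_\mu$ and $\mu\mapsto\psi_\mu$ are continuous for uniform convergence. This follows from uniqueness and the Arzelà–Ascoli theorem, since $\varphi_\mu$ is $r$-Lipschitz and gradients of converging convex functions converge almost everywhere.

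**Extension theorems.** Let $Y$ be a closed subset of a metric space $Z$. A continuous map from $Y$ to a convex subset of a locally convex space extends continuously to $Z$, with values in the same convex set (Dugundji [7]). A null-homotopic map from $Y$ to an open set $O\subset\mathbb R^N$ extends to a continuous map $Z\to O$ (Borsuk's homotopy extension theorem [5]).

## 3. Main results

Let $F:[0,T]\times\mathbb R^d\times\mathcal P_2\rightrightarrows\mathbb R^d\times S_d^+$.

**Definition 3.1.** A flow $m\in C([0,T];\mathcal P_2)$ is a *solution* of the FPK inclusion if there are Borel functions $b,A$ that satisfy (1.2) for $m_t(dx)\,dt$-almost every $(t,x)$, and

$$\int\phi\,dm_t-\int\phi\,dm_0=\int_0^t\!\!\int L_s\phi\,dm_s\,ds\qquad\text{for all }\phi\in C_c^\infty(\mathbb R^d),\ t\in[0,T].$$

Restrictions and concatenations of solutions are solutions. We write $\mathcal S_F(\mathcal K)$ for the set of solutions with $m_0\in\mathcal K$, with the topology of $C([0,T];\mathcal P_2)$. If $F=\{(b,A)\}$ is single-valued, we speak of an *equation* and write $\mathcal S_{b,A}$.

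**Hypothesis 3.2.** The map $F$ is upper semicontinuous and has nonempty compact convex values. There is a constant $C$ such that every $(\beta,\Sigma)\in F(t,x,m)$ satisfies

$$|\beta|\le C\big(1+|x|+\mathcal M_2(m)\big),\qquad\|\Sigma\|\le C\big(1+|x|^2+\mathcal M_2^2(m)\big).$$

This is the hypothesis of [3], with closedness of the values made explicit. Under it, Definition 3.1 is the integrated form of the definition given there. We use the existence and compactness theorems of [3, Section 3]:

**(E)** *Under Hypothesis 3.2, $\mathcal S_F(\nu)\neq\varnothing$ for every $\nu\in\mathcal P_2$, and $\mathcal S_F(\mathcal K)$ is compact for every compact $\mathcal K\subset\mathcal P_2$.*

**Theorem 3.3.** *Assume Hypothesis 3.2, and let $\mathcal K\subset\mathcal P_2$ be nonempty and compact. Then $\mathcal S_F(\mathcal K)$ is a decreasing intersection of compact sets of flows, on each of which $m\mapsto m_0$ is a homotopy equivalence onto $\mathcal K$. In particular, $\mathcal S_F(\nu)$ is an $R_\delta$-set for every $\nu\in\mathcal P_2$.*

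Thus there is either one solution or a continuum of solutions, none of them isolated. The next theorem is the converse.

**Theorem 3.4.** *Let $\nu\in\mathcal P_2$ have compact support, let $K$ be an $R_\delta$-set, let $f:K\to\mathcal P(B_r)$ be continuous, and let $\varepsilon\ge0$. Then there are bounded continuous coefficients $b(t,x,m)$, $A(t,x,m)$ and a homeomorphism $k\mapsto m^k$ of $K$ onto $\mathcal S_{b,A}(\nu)$ such that*

$$m^k_T=f(k)*\mathcal N(0,\varepsilon TI_d)\qquad\text{for all }k\in K .$$

*If $\varepsilon=0$, then $m^k_T=f(k)$ and $A$ does not depend on $m$. If $\varepsilon>0$, then $A\ge\varepsilon I_d$, and $b,A$ have bounded derivatives in $x$ of every order.*

**Corollary 3.5.** *Let $\nu\in\mathcal P_2$ have compact support, and let $\mathcal R\subset\mathcal P(B_r)$ be compact. The following are equivalent:*

1. *$\mathcal R=\mathcal R_F(\nu)$ for some $F$ satisfying Hypothesis 3.2;*
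2. *$\mathcal R$ is the reachable set from $\nu$ of an equation with bounded continuous coefficients;*
3. *$\mathcal R$ is a continuous image of an $R_\delta$-set.*

*Moreover, a compact metric space is homeomorphic to a reachable set of an inclusion satisfying Hypothesis 3.2 if and only if it is a continuous image of an $R_\delta$-set. In that case it is homeomorphic to a reachable set of a uniformly elliptic equation whose coefficients are bounded, continuous and smooth in $x$.*

By the Hahn–Mazurkiewicz theorem, condition 3 holds for every locally connected continuum. It does not hold for every continuum (Remark 8.1).

The last result concerns additive noise and drifts $b:\mathbb R^d\times\mathcal P_2\to\mathbb R^d$ such that, for some constant $C$,

$$|b|\le C,\qquad|b(x,m)-b(x',m')|\le C\big(|x-x'|+\omega(W_1(m,m'))\big).\tag{3.1}$$

**Theorem 3.6.** *Let $\omega$ be a modulus.*

1. *If $\int_0^1dr/\omega(r)=\infty$, then $\mathcal S_{b,I_d}(\nu)$ is a single point for every $b$ satisfying (3.1) and every $\nu\in\mathcal P_2$.*
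2. *If $\int_0^1dr/\omega(r)<\infty$, there is one drift $b$ satisfying (3.1) such that every $R_\delta$-set is homeomorphic to $\mathcal S_{b,I_d}(\nu)$ for some compactly supported $\nu$ with bounded density.*

Part 2 applies, for instance, when $\omega(r)=r\log^2(1/r)$ near $0$.

## 4. Topological structure of the solution set

We enlarge $F$ so that it contains a Lipschitz equation on the relevant compact set of measures. The solutions can then be contracted along this equation.

*Proof of Theorem 3.3.* Write $z=(t,x,m)$ and $\varrho(z,z')=|t-t'|+|x-x'|+W_2(m,m')$. Let $F_*(z)$ be the set of all pairs obeying the bounds of Hypothesis 3.2 with a larger constant, chosen so that $F(z')\subset F_*(z)$ whenever $\varrho(z,z')\le3$. Then $F_*$ satisfies Hypothesis 3.2 and $0\in F_*(z)$. By (E), the set

$$\mathcal K'=\{m_t:\ m\in\mathcal S_{F_*}(\mathcal K),\ t\in[0,T]\}$$

is compact.

*Step 1: outer approximation.* Put $F_n(z)=F_*(z)$ if $|x|\ge n$, and

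$$F_n(z)=\bigcap_{r>2/n}\overline{\operatorname{co}}\bigcup_{\varrho(z,z')<r}F(z')\qquad\text{if }|x|<n .$$

The map $F_n$ has a closed graph and convex values, and $F\subset F_{n+1}\subset F_n\subset F_*$. Hence it satisfies Hypothesis 3.2. Upper semicontinuity of $F$ gives $\bigcap_nF_n=F$.

The sets $\mathcal S_{F_n}(\mathcal K)$ are compact and decreasing, and they contain $\mathcal S_F(\mathcal K)$. Suppose that $m$ belongs to all of them, with coefficients $w_n=(b_n,A_n)$. The functions $w_n/(1+|x|^2)$ are uniformly essentially bounded. By weak compactness in $L^2(m_t(dx)\,dt)$ and Mazur's lemma, convex combinations of $\{w_j:j\ge n\}$ converge almost everywhere to some $w$ as $n\to\infty$.

Since the sets $F_n(z)$ are closed, convex and decreasing, $w(t,x)\in F(t,x,m_t)$ almost everywhere. By dominated convergence, $m$ solves (1.1) with coefficients $w$. Thus $\bigcap_n\mathcal S_{F_n}(\mathcal K)=\mathcal S_F(\mathcal K)$.

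*Step 2: a Lipschitz equation.* Fix $n$. Choose a finite $1/n$-net $z_1,\dots,z_J$ in $[0,T]\times B_n\times\mathcal K'$, and choose $(\beta_j,\Sigma_j)\in F(z_j)$. Put

$$q_j(z)=\big(2/n-\varrho(z,z_j)\big)_+,\qquad p(z)=\frac{q(z)}{\max\{|q(z)|,1/n\}},$$

$$b=\sum_jp_j^2\beta_j,\qquad\sigma=\big(p_1\Sigma_1^{1/2},\dots,p_J\Sigma_J^{1/2}\big),\qquad A=\sigma\sigma^\top=\sum_jp_j^2\Sigma_j .$$

The functions $b,\sigma$ are bounded and Lipschitz. Since $|p|\le1$, we have $(b,A)(z)\in F_*(z)$ for all $z$. Since $|p|=1$ on $[0,T]\times B_n\times\mathcal K'$, we have $(b,A)(z)\in F_n(z)$ whenever $m\in\mathcal K'$. Let $\Pi_{s,t}\mu$ be the solution of this equation at time $t$ that starts from $\mu$ at time $s$.

*Step 3: the homotopy.* For $m\in\mathcal S_{F_n}(\mathcal K)$ and $s\in[0,T]$, let $H(s,m)$ be the flow equal to $m_t$ for $t\le s$ and to $\Pi_{s,t}m_s$ for $t\ge s$. This flow solves the inclusion with $F_*$, so it takes values in $\mathcal K'$. Therefore it solves the inclusion with $F_n$. For the same reason, $\iota(\mu)=(\Pi_{0,t}\mu)_t$ belongs to $\mathcal S_{F_n}(\mathcal K)$ for $\mu\in\mathcal K$.

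The maps $H$ and $\iota$ are continuous, and

$$H(T,m)=m,\qquad H(0,m)=\iota(m_0),\qquad\iota(\mu)_0=\mu .$$

So $\iota$ is a homotopy inverse of $m\mapsto m_0$. ∎

## 5. $R_\delta$-sets as inverse limits of cubes

Given continuous maps $g_n:\mathbb I^{n+1}\to\mathbb I^n$, $n\ge1$, a *thread* is a sequence $\xi=(\xi^n)$ with $\xi^n\in\mathbb I^n$ and $\xi^n=g_n(\xi^{n+1})$. The threads form a compact subset of $\prod_n\mathbb I^n$. We need a version of the classical inverse limit representation [14] in which the maps are Lipschitz and come from finite lists fixed in advance.

**Proposition 5.1.** *There are finite sets $\mathcal G_n$ of Lipschitz maps $\mathbb I^{n+1}\to\mathbb I^n$ such that every $R_\delta$-set is homeomorphic to the space of threads of some sequence $g_n\in\mathcal G_n$.*

*Proof. Step 1.* Every continuous map from an $R_\delta$-set $K$ to an open set $O\subset\mathbb R^N$ is null-homotopic. Indeed, write $K=\bigcap_jK_j$ with $K_j$ compact, contractible and decreasing. Extend the map to $K_1$ with values in $\mathbb R^N$. For large $j$, the extension sends $K_j$ into $O$.

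*Step 2.* Let $\mathcal H$ be the countable set of Lipschitz maps $h:\mathbb I^{N'}\to\mathbb I^N$, $N<N'$, of the form

$$h=\operatorname{cut}\circ(P_N+w-\pi_\delta\circ w),$$

where $\delta>0$ is rational and $w$ is a polynomial map with rational coefficients. Embed an $R_\delta$-set $K$ in $\mathbb I^{\mathbb N}$. We claim that, for each $N$ and each rational $\delta>0$, some $h\in\mathcal H$ satisfies

$$h\circ P_{N'}=P_N\ \text{ on }K,\qquad\operatorname{dist}(h(\cdot),P_NK)\le3\delta\ \text{ on }\mathbb I^{N'}.\tag{5.1}$$

Let $O$ be the open $\delta$-neighborhood of $P_NK$. By Step 1 and Borsuk's theorem, $P_N|_K$ extends to a continuous map $u:\mathbb I^{\mathbb N}\to O$. By the Stone–Weierstrass theorem, there is a rational polynomial map $w$ of the first $N'>N$ coordinates with $|w-(u-P_N)|\le\delta$. Then $w-\pi_\delta\circ w$ vanishes on $K$ and is everywhere within $2\delta$ of $u-P_N$. This gives (5.1).

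*Step 3.* Starting from $N_1=1$, choose $h_i:\mathbb I^{N_{i+1}}\to\mathbb I^{N_i}$ successively as in (5.1). Let $L_i\ge1$ be a Lipschitz constant of $h_i$, and take $\delta_i$ so small that $3\delta_iL_1\cdots L_{i-1}\le2^{-i}$.

The map $k\mapsto(P_{N_i}k)_i$ is a continuous injection of $K$ into the space of sequences with $\xi^i=h_i(\xi^{i+1})$. It is also onto. Given such a sequence, choose $k_i\in K$ with $|\xi^i-P_{N_i}k_i|\le3\delta_i$. Then $|\xi^j-P_{N_j}k_i|\le2^{-i}$ for $j\le i$, so any limit point of $(k_i)$ is a preimage.

*Step 4.* Enumerate $\mathcal H$. Let $\mathcal G_n$ consist of $P_n$ and of those maps among the first $n$ members of $\mathcal H$ for which $N'\le n$. We regard them as maps $\mathbb I^{n+1}\to\mathbb I^n$ by ignoring surplus input coordinates and padding the output with zeros.

Choose $n_1<n_2<\cdots$ with $h_i\in\mathcal G_{n_i}$. Put $g_{n_i}=h_i$, and $g_n=P_n$ for all other $n$. Then $\xi\mapsto(P_{N_i}\xi^{n_i})_i$ is a homeomorphism from the threads of $(g_n)$ onto the space of Step 3. ∎

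## 6. A universal McKean–Vlasov equation

*Proof of Theorem 3.6, part 1.* Existence follows from (E). Let $m,m'$ be two solutions. With the measure argument frozen, the drifts are Lipschitz in $x$. So $m_t,m'_t$ are the laws of strong solutions $X_t,X'_t$ with the same initial value and Brownian motion. The bounded function $u(t)=\mathbb E|X_t-X'_t|$ dominates $W_1(m_t,m'_t)$, and

$$u(t)\le C\int_0^t\big(u+\omega(u)\big)\,ds\le C'\int_0^t\omega(u)\,ds .$$

Osgood's lemma gives $u=0$. ∎

For part 2, the initial measure stores the sequence $(g_n)$ in its Fourier coefficients. On time intervals accumulating at $0$, the equation computes $\xi^n=g_n(\xi^{n+1})$ and records the result in further Fourier coefficients. There is no first step, so each thread gives a solution.

*Proof of Theorem 3.6, part 2.* Replacing $\omega$ by $\min\{\omega(r),\sqrt r\}$, we may assume that $\omega^2(r)\le r$.

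*Step 1: coordinates.* Put

$$\phi_i(t,x)=e^{i^2t/2}\cos(ix_1),\qquad y_i(t,m)=\int\phi_i(t,\cdot)\,dm,\qquad i\ge1 .$$

If $m$ solves (1.1) with $A=I_d$ and a bounded drift $\beta e_1$, then

$$\frac d{dt}\,y_i(t,m_t)=\int\beta\,\partial_1\phi_i\,dm_t .\tag{6.1}$$

Split the integers $i\ge2$ into consecutive groups, the $n$th having $n+1$ elements. Let $i_n$ be the first element of group $n$. The coordinates with the other $n$ indices of this group form a vector $y^n\in\mathbb R^n$. Let $N_n$ be the last element of group $n+1$. Put $\Delta_n=[2^{-n}T,2^{1-n}T]$, and let $\Delta_n'$ and $\Delta_n''$ be its first and second halves.

Let $\mathcal S_0$ be the set of solutions of the inclusion with constant right-hand side $B_1\times\{I_d\}$ and initial measure in $\mathcal P([0,2\pi]^d)$. It is compact by (E). By the superposition principle and Girsanov's theorem, $m_t$ has a density whenever $m\in\mathcal S_0$ and $t>0$. The Gram matrix

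$$G_n(t,m)=\Big(\int\partial_1\phi_i\,\partial_1\phi_j\,dm\Big)_{i,j\le N_n}$$

is positive definite when $m$ has a density. By compactness, there is $\kappa_n>0$ such that $G_n(t,m_t)\ge\kappa_nI$ for all $m\in\mathcal S_0$ and $t\in\Delta_n$.

Let $\chi_n$ be a Lipschitz function of the least eigenvalue of $G_n$, equal to $1$ above $\kappa_n$ and to $0$ below $\kappa_n/2$. Then $\Gamma_n=\chi_nG_n^{-1}$ is bounded and Lipschitz in $(t,m)$, with respect to $W_1$.

For $v\in\mathbb R^n$, let $\hat v\in\mathbb R^{N_n}$ have $v$ in the positions of $y^n$ and zeros elsewhere. Put

$$\beta_n(t,x,m;v)=\sum_{i\le N_n}\big(\Gamma_n(t,m)\hat v\big)_i\,\partial_1\phi_i(t,x).$$

Then

$$\int\beta_n\,\partial_1\phi_i\,dm=\chi_n\hat v_i\qquad(i\le N_n),\tag{6.2}$$

and $\chi_n=1$ on $\Delta_n$ along every flow in $\mathcal S_0$.

*Step 2: a time-dependent drift.* Write $\mathcal G_n=\{g_{n,1},\dots,g_{n,\ell_n}\}$ and $c_n=2^{-n-2}/\ell_n$. By piecewise linear interpolation, choose a Lipschitz map $\hat g_n:\mathbb R\times\mathbb I^{n+1}\to\mathbb I^n$ with $\hat g_n(a,\cdot)=g_{n,a}$ for $a=1,\dots,\ell_n$.

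Numbers $0<s_n<r_n\le1$ will be fixed below. Define $J_n$ and $R_n(t)\in[s_n,r_n]$ by

$$J_n=\int_{s_n}^{r_n}\frac{d\rho}{\omega(\rho)},\qquad\int_{s_n}^{R_n(t)}\frac{d\rho}{\omega(\rho)}=J_n\,\eta_{\Delta_n''}(t).$$

Thus $R_n$ increases from $s_n$ to $r_n$ on $\Delta''_n$, and $\dot R_n=J_n\dot\eta_{\Delta_n''}\,\omega(R_n)$. With $y=y(t,m)$, put

$$v_n(t,m)=s_n\dot\eta_{\Delta_n'}(t)\;\hat g_n\Big(\frac{y_{i_n}}{c_n},\operatorname{cut}\frac{y^{n+1}}{r_{n+1}}\Big)+\dot R_n(t)\operatorname{cut}\frac{y^n}{R_n(t)},\tag{6.3}$$

$$\hat b(t,x,m)=e_1\sum_n\beta_n\big(t,x,m;v_n(t,m)\big).$$

The $n$th term vanishes outside $\Delta_n$.

Let $\epsilon_n=\int_0^{r_n}d\rho/\omega(\rho)+s_n/r_{n+1}$. Below, $C_n$ denotes constants independent of the sequences $(r_j)$ and $(s_j)$. The first term of (6.3) is bounded and Lipschitz with constant $C_n\epsilon_n$. For the second term, monotonicity and concavity of $\omega$ give, for real $a,a'$,

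$$\omega(R)\,\big|\operatorname{cut}(a/R)-\operatorname{cut}(a'/R)\big|\le\omega(R)\min\{2,|a-a'|/R\}\le2\omega(|a-a'|).$$

For fixed $a$ and almost every $t$, we also have

$$\Big|\frac d{dt}\big[\omega(R_n)\operatorname{cut}(a/R_n)\big]\Big|\le2\,\frac{\omega(R_n)}{R_n}\,\dot R_n\le2J_n\dot\eta_{\Delta_n''}.$$

Since $\min\{1,r\}\le\omega(r)/\omega(1)$, it follows that $|v_n|\le C_n\epsilon_n$ and

$$|v_n(t,m)-v_n(t',m')|\le C_n\epsilon_n\big(\omega(|t-t'|)+\omega(W_1(m,m'))\big).$$

Moreover, $\beta_n$ is linear in $v$, and $\beta_n(\cdot\,;v)$ is bounded and Lipschitz with constant $C_n|v|$.

Choose first all $r_n$, and then all $s_n$, so small that the resulting constants $C_n\epsilon_n$ for the $n$th term of $\hat b$ are at most $2^{-n}$. Then $|\hat b|\le1$ and

$$|\hat b(t,x,m)-\hat b(t',x',m')|\le|x-x'|+\omega(|t-t'|)+\omega(W_1(m,m')).\tag{6.4}$$

*Step 3: the solutions.* Let $K$ be an $R_\delta$-set. By Proposition 5.1, we may identify it with the space of threads of some sequence $g_n=g_{n,a_n}$. Let $\nu$ be the probability measure on $[0,2\pi]^d$ with density

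$$(2\pi)^{-d}\Big(1+\tfrac12\cos x_1+2\sum_nc_na_n\cos(i_nx_1)\Big).$$

At $(0,\nu)$ we have $y_1=1/4$, $y_{i_n}=c_na_n$ and $y^n=0$.

Let $m\in\mathcal S_{\hat b,I_d}(\nu)$, so that $m\in\mathcal S_0$. Let $r_n\xi^n$ be the value of $y^n$ at the right end of $\Delta_n$. By (6.1) and (6.2):

- $y_{i_n}=c_na_n$ up to the end of $\Delta_n$;
- $y^n=0$ up to the beginning of $\Delta_n$;
- on $\Delta_n$, we have $y^{n+1}=r_{n+1}\xi^{n+1}$ and $\dot y^n=v_n$.

Hence $y^n=s_n\zeta$ at the midpoint of $\Delta_n$, where $\zeta=g_n(\operatorname{cut}\xi^{n+1})\in\mathbb I^n$. On $\Delta_n''$, the Lipschitz equation $\dot y^n=\dot R_n\operatorname{cut}(y^n/R_n)$ gives $y^n=R_n\zeta$. So $\xi^n=\zeta$, and $\xi$ is a thread. It depends continuously on $m$, and

$$v_n(t,m_t)=v_n^\xi(t):=\big(s_n\dot\eta_{\Delta_n'}(t)+\dot R_n(t)\big)\xi^n .\tag{6.5}$$

Conversely, fix a thread $\xi$ and consider the drift

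$$b^\xi(t,x,m)=e_1\sum_n\beta_n\big(t,x,m;v_n^\xi(t)\big).$$

By the estimates of Step 2, it is bounded by $1$ and uniformly Lipschitz in $(x,m)$. So its equation has exactly one solution starting from $\nu$. By (6.5), every element of $\mathcal S_{\hat b,I_d}(\nu)$ with thread $\xi$ equals this solution.

This solution lies in $\mathcal S_0$. Integrating (6.1) with the help of (6.2) shows that, along it, $y_{i_n}=c_na_n$ and $y^{n+1}=r_{n+1}\xi^{n+1}$ on $\Delta_n$, and $y^n=R_n\xi^n$ on $\Delta_n''$. Hence (6.5) holds, and the solution belongs to $\mathcal S_{\hat b,I_d}(\nu)$ with thread $\xi$.

Thus $m\mapsto\xi$ is a continuous bijection of the compact set $\mathcal S_{\hat b,I_d}(\nu)$ onto $K$, and so a homeomorphism.

*Step 4: removing time.* Let $\tau(m)\in[0,T]$ be a Lipschitz function of $\int\cos x_1\,dm$ which equals $t$ when this integral is $e^{-t/2}/4$, $t\in[0,T]$. Put $b(x,m)=\hat b(\tau(m),x,m)$. This drift does not depend on $K$, and it satisfies (3.1) by (6.4).

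Since $\hat v_1=0$, (6.2) gives $\int\hat b(t,x,m)\sin x_1\,m(dx)=0$ for all $t$ and $m$. Therefore every solution starting from $\nu$, for either $b$ or $\hat b$, satisfies $\int\cos x_1\,dm_t=e^{-t/2}/4$. So $\tau(m_t)=t$, and $\mathcal S_{b,I_d}(\nu)=\mathcal S_{\hat b,I_d}(\nu)$. ∎

## 7. Transport of families of measures

In this section $K$ is a compact metric space. We call coefficients $b(t,x,m)$, $A(t,x)$ on the time interval $[0,1]$ *admissible* if they are bounded and continuous, vanish at $t=0$ and $t=1$, and vanish for $x$ outside some ball.

For families $(\mu_k)_{k\in K}$ and $(\mu'_k)_{k\in K}$ in $\mathcal P_2$, write $\mu_k\leadsto\mu'_k$ if there are admissible coefficients, *independent of $k$*, with the following property: for every $k$, the equation has exactly one solution starting from $\mu_k$, and this solution ends at $\mu'_k$. By concatenation and rescaling of time, this relation is transitive.

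### 7.1. Transport governed by a resting part of the mass

Let $D$ be a box and let $E$ be a compact set, possibly empty, disjoint from $D$. Consider a continuous family of probabilities $\alpha_k+\gamma_k$, where $\alpha_k$ is carried by $D$ and $\gamma_k$ by $E$. We say that an object depending on $k$ is *determined by $\gamma_k$* if it takes equal values at $k$ and $k'$ whenever $\gamma_k=\gamma_{k'}$.

Fix a compactly supported Lipschitz function $\zeta:\mathbb R^d\to[0,1]$ equal to $1$ near $D$ and to $0$ near $E$. Let $\Phi(D)$ be the set of convex functions on $\mathbb R^d$ whose subgradients all lie in $D$. It is a convex subset of $C(\mathbb R^d)$, which we equip with locally uniform convergence.

**Lemma 7.1.** *Let $\varphi_k\in\Phi(D)$ be continuous in $k$, determined by $\gamma_k$, and differentiable $\alpha_k$-almost everywhere. Then*

$$\alpha_k+\gamma_k\leadsto\nabla\varphi_k\sharp\alpha_k+\gamma_k .$$

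*Proof.* The map $\gamma_k\mapsto\varphi_k$ is well defined, and it is continuous because $K$ is compact. By Dugundji's theorem, it extends to a continuous map $\Theta$ from the subprobability measures on $\mathbb R^d$ to $\Phi(D)$. Fix a continuous $\chi:\mathbb R^d\to[0,1]$ with $\chi=1$ on $E$ and $\chi=0$ on $\operatorname{supp}\zeta$.

For $\varphi\in\Phi(D)$, $s\in(0,1)$ and $x\in\mathbb R^d$, there is exactly one pair $(u,p)$ with

$$p\in\partial\varphi(u),\qquad x=(1-s)u+sp .$$

Indeed, $u$ is the minimizer of $(1-s)|u|^2/2+s\varphi(u)-x\cdot u$. It is continuous in $(s,x,\varphi)$ and $(1-s)^{-1}$-Lipschitz in $x$. Put

$$v(s,x,\varphi)=p-u=\frac{x-u}s=\frac{p-x}{1-s}.$$

This field is Lipschitz in $x$, locally uniformly in $s\in(0,1)$. Its integral curves on $(0,1)$ are therefore exactly the segments $s\mapsto(1-s)u+sp$ with $p\in\partial\varphi(u)$.

With $\ell=1+\operatorname{diam}D$, define $A=0$ and

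$$b(t,x,m)=\dot\eta(t)\,\zeta(x)\,\pi_\ell\big(v(\eta(t),x,\Theta(\chi m))\big),$$

with $b=0$ at $t=0,1$. These coefficients are admissible. The flow

$$\big((1-\eta(t))\operatorname{Id}+\eta(t)\nabla\varphi_k\big)\sharp\alpha_k+\gamma_k$$

is a solution with the required endpoints.

Let $m$ be any solution starting from $\alpha_k+\gamma_k$, and represent it by integral curves. Curves starting in $E$ do not move, and curves starting in $D$ stay in $\operatorname{supp}\zeta$. Hence $\chi m_t=\gamma_k$ and $\Theta(\chi m_t)=\varphi_k$ for all $t$.

Consider a curve starting at a point $u_0\in D$ where $\varphi_k$ is differentiable, and use the time $s=\eta(t)$. For small $s$ the curve is close to $D$, so $\zeta=1$ and $|v|=|p-x|/(1-s)<\ell$ along it. Thus it initially coincides with one of the segments above. Letting $s\to0$ gives $u=u_0$, and hence $p=\nabla\varphi_k(u_0)$.

This segment lies in $D$ and is an integral curve of the truncated field on all of $(0,1)$. That field is locally Lipschitz in $x$, so the curve follows the segment to its end. This proves uniqueness. ∎

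**Lemma 7.2.** *Let $\beta_k\in\mathcal P(D)$ be continuous in $k$ and determined by $\gamma_k$. Then*

$$\alpha_k+\gamma_k\leadsto|\alpha_k|\,\beta_k+\gamma_k .$$

*Proof.* Let $c$ be the center of $D$ and let $\rho_i$ be its half-widths. Lemma 7.1 with $\varphi(x)=c\cdot x$ leads to $|\alpha_k|\delta_c+\gamma_k$.

Next, put $y_i=(x_i-c_i)/\rho_i$ and take

$$b_i=-\dot\eta\,\zeta\,\rho_iy_i(1-y_i^2),\qquad\sigma=\sqrt{\dot\eta}\;\zeta\operatorname{diag}\big(\rho_i(1-y_i^2)\big),\qquad A=\sigma\sigma^\top .$$

These coefficients are admissible and independent of $m$, and $b,\sigma$ are Lipschitz in $x$. Points of $E$ do not move. By Itô's formula, the solution starting from $c$ has the law of $(c_i+\rho_i\tanh W^i_{\eta(t)})_i$. So this step leads to $|\alpha_k|\lambda_D+\gamma_k$.

Finally, put $\varphi_k(x)=\max_{p\in D}(x\cdot p-\psi_{\beta_k}(p))$. This function belongs to $\Phi(D)$, is continuous in $k$, and is determined by $\gamma_k$. It equals $\varphi_{\beta_k}$ on $D$, because $\nabla\varphi_{\beta_k}\in D$ almost everywhere. Lemma 7.1 completes the proof. ∎

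### 7.2. Extension of geodesics

In the last stage of the construction no part of the mass is at rest. Uniqueness will come from the monotonicity of optimal couplings, the property behind the semiconcavity of $W_2^2$ [1, Section 7.3].

Here Brenier potentials are taken with respect to $\lambda=\lambda_{\mathbb I^d}$. For a continuous map $f:K\to\mathcal P(B_r)$, put

$$f_s(k)=\big((1-s)\operatorname{Id}+s\nabla\varphi_{f(k)}\big)\sharp\lambda,\qquad s\in[0,1].$$

This measure is continuous in $(s,k)$. For $s<1$, its potential $(1-s)|u|^2/2+s\varphi_{f(k)}(u)$ is strongly convex. Hence $\psi_{f_s(k)}$ has a Lipschitz gradient, which inverts the transport map. In particular, $f_s(k)$ is absolutely continuous.

**Lemma 7.3.** *For every $s_0\in(0,1)$, we have $f_{s_0}(k)\leadsto f(k)$.*

*Proof.* Put $R=(r+2\sqrt d)/s_0$, and let $Z\sim\lambda$. For $s\in[s_0,1)$ and $m\in\mathcal P(B_R)$, define

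$$\delta=\delta(s,m)=\min_{k\in K}W_2^2(m,f_s(k)),\qquad m^\delta=m*\operatorname{Law}(\delta Z),$$

$$S(s,x,m)=\mathbb E\,\nabla\psi_{m^\delta}(x+\delta Z).$$

The measure $m^\delta$ is absolutely continuous, and the convex function $x\mapsto\mathbb E\,\psi_{m^\delta}(x+\delta Z)$ is differentiable everywhere, with gradient $S$. For $\delta>0$, both facts hold because $Z$ has a density. For $\delta=0$, they hold because $m=f_s(k)$ for some $k$.

This convex function depends continuously on $(s,m)$. Convergence of differentiable convex functions to a differentiable limit implies locally uniform convergence of the gradients [18, Theorem 25.7]. So $S$ is jointly continuous. Also $|S|\le\sqrt d$.

Let $\zeta:\mathbb R^d\to[0,1]$ be continuous, compactly supported and equal to $1$ on $B_R$. With $s(t)=s_0+(1-s_0)\eta(t)$, define $A=0$ and

$$b(t,x,m)=\frac{\dot s(t)}{s(t)}\,\zeta(x)\,\big(x-S(s(t),x,\pi_R\sharp m)\big),$$

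with $b=0$ at $t=1$. These coefficients are admissible.

We use $s$ as time. Along any integral curve, $(|x|+\sqrt d)/s$ is nonincreasing. So solutions starting from $f_{s_0}(k)$ stay in $\mathcal P(B_R)$, where $\zeta$ and $\pi_R$ have no effect.

If $U\sim\lambda$ and $Y_s=(1-s)U+s\nabla\varphi_{f(k)}(U)$, then

$$\frac{dY_s}{ds}=\frac{Y_s-U}s,\qquad U=S(s,Y_s,f_s(k)).$$

Thus $(f_s(k))_s$ is a solution, and it ends at $f(k)$.

Let $m$ be any solution starting from $f_{s_0}(k)$, represented by a random integral curve $X$. Define $Y$ as above with $U=\nabla\psi_{f_{s_0}(k)}(X_{s_0})$. Then $Y_{s_0}=X_{s_0}$. Fix $s<1$, take $Z$ independent of $X$, and put

$$\delta=\delta(s,m_s),\qquad U'=\nabla\psi_{m_s^\delta}(X_s+\delta Z).$$

Then $U'\sim\lambda$ and $\mathbb E[U'\mid X]=S(s,X_s,m_s)$. The couplings $(U',X_s+\delta Z)$ and $(U,Y_s)$ are optimal, so

$$\mathbb E\,(U'-U)\cdot(X_s+\delta Z)\ge0,\qquad\mathbb E\,(U'-U)\cdot Y_s\le0 .$$

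Subtracting, and using $\delta\le W_2^2(m_s,f_s(k))\le\mathbb E|X_s-Y_s|^2$, we obtain

$$\mathbb E\,\big(S(s,X_s,m_s)-U\big)\cdot(X_s-Y_s)\ge-2d\,\delta\ge-2d\,\mathbb E|X_s-Y_s|^2 .$$

Consequently,

$$\frac d{ds}\,\mathbb E|X_s-Y_s|^2\le\frac{2(1+2d)}{s_0}\,\mathbb E|X_s-Y_s|^2 .$$

Gronwall's inequality gives $X=Y$. ∎

## 8. Construction of an equation with prescribed terminal measures

### 8.1. The degenerate case

*Proof of Theorem 3.4 for $\varepsilon=0$.* Identify $K$ with the space of threads of a sequence $(g_n)$ from Proposition 5.1. For an interval $I$, write $D(I)=I\times[-2,2]^{d-1}$. Put $D_-=D([-3,-1])$ and $D_+=D([1,3])$.

*Step 1: preparation.* For $n\ge1$ and $j\le n$, choose pairwise disjoint closed balls in $D_-$ with centers $p_{nj}$ and radii $3\rho_{nj}$, where $0<\rho_{nj}\le4^{-n}$. Choose weights $w_{nj}>0$ with sum $1/8$. Lemma 7.2, with a one-point parameter space, a large box and $E=\varnothing$, gives

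$$\nu\leadsto\nu_*:=\sum_{n,j}w_{nj}\delta_{p_{nj}}+\tfrac78\delta_0 .$$

*Step 2: branching.* Let $\zeta_{nj}:\mathbb R^d\to[0,1]$ be continuous, equal to $1$ within distance $2\rho_{nj}$ of $p_{nj}$, and equal to $0$ beyond distance $3\rho_{nj}$. Define $\Xi^n(m)\in\mathbb I^n$ by

$$\Xi^n_j(m)=\operatorname{cut}\Big(\frac1{w_{nj}\rho_{nj}}\int\zeta_{nj}(x)\,(x-p_{nj})\cdot e_1\;m(dx)\Big).$$

With $\Delta_n=[2^{-n},2^{1-n}]$, put $A=0$ and

$$b(t,x,m)=e_1\sum_n\dot\eta_{\Delta_n}(t)\sum_{j\le n}\rho_{nj}\,\big(g_n(\Xi^{n+1}(m))\big)_j\,\zeta_{nj}(x).$$

The $n$th term is bounded by $2^{1-n}$, so these coefficients are admissible.

Consider a solution starting from $\nu_*$, represented by integral curves. The atom at $0$ does not move. A curve starting from $p_{nj}$ can move only during $\Delta_n$, and by at most $\rho_{nj}$. It therefore stays in the region where $b$ does not depend on $x$, so the atom does not split.

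Write its final position as $p_{nj}+\rho_{nj}\xi^n_je_1$. During $\Delta_n$, the atoms of level $n+1$ are already in their final positions. Hence $\xi^n=g_n(\xi^{n+1})$, and the position at time $t$ is

$$p_{nj}+\eta_{\Delta_n}(t)\,\rho_{nj}\,\xi^n_j\,e_1 .$$

Conversely, this formula defines a solution for every thread. So the solutions correspond bijectively to the threads $k=\xi\in K$. The solution for $k$ ends at $\mu_k+\frac78\delta_0$, where $\mu_k$ has mass $1/8$ and is carried by $D_-$. The map $k\mapsto\mu_k$ is continuous and injective.

*Step 3: splitting the target.* The map defining $f_{s_0}(k)$ moves points by at most $s_0(r+\sqrt d)$. Choose $s_0$ so small that every $f_{s_0}(k)$ is carried by $[-2,2]^d$ and gives mass at least $1/4$ to each half-space $\{\pm x_1>0\}$.

Let $h_k^\pm$ be the restriction of $f_{s_0}(k)$ to $\{\pm x_1>0\}$, translated by $\pm e_1$. These measures are absolutely continuous, are carried by $D_\pm$, and have masses in $[1/4,3/4]$. They are continuous in $k$, because $f_{s_0}(k)$ does not charge the hyperplane $\{x_1=0\}$.

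*Step 4: encoding one half in the other.* The mass that records $k$ must itself become part of the target. To free it, we deform $h_k^+$ so that it determines $h_k^-$.

Fix a sequence $i(1),i(2),\dots$ in which every positive integer occurs infinitely often. For $\theta\in[1/3,2/3]^{\mathbb N}$, let $\kappa_\theta$ be the law of $1+\sum_j2^{1-j}b_j$, where the digits $b_j\in\{0,1\}$ are independent and $\mathbb P(b_j=1)=\theta_{i(j)}$. Each $\kappa_\theta$ is nonatomic with support $[1,3]$. By the strong law of large numbers, distinct $\theta$ give mutually singular measures.

The function $T_\theta(a)=1+2\kappa_\theta((-\infty,a])$ restricts to an increasing homeomorphism of $[1,3]$, which sends $\kappa_\theta$ to normalized Lebesgue measure. This homeomorphism and its inverse depend continuously on $\theta$ in the uniform norm.

Let $(u_i)$ be dense in the unit ball of $C(D_-)$, and put

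$$\theta_i(k)=\tfrac12+\tfrac16\int u_i\,dh_k^- .$$

Then $\theta(k)$ and $h_k^-$ determine each other. Let $\tilde h_k$ be the image of $h_k^+$ under

$$x\mapsto\big(T_{\theta(k)}^{-1}(x_1),x_2,\dots,x_d\big).$$

This measure is carried by $D_+$ and is continuous in $k$. Its first marginal is nonzero and absolutely continuous with respect to $\kappa_{\theta(k)}$. By mutual singularity,

$$\tilde h_k=\tilde h_{k'}\quad\Longrightarrow\quad\theta(k)=\theta(k')\quad\Longrightarrow\quad h_k^-=h_{k'}^- .\tag{8.1}$$

*Step 5: reaching the target.* We claim that

$$\begin{aligned}\mu_k+\tfrac78\delta_0\ &\leadsto\ \mu_k+\big(\tfrac78-|\tilde h_k|\big)\delta_0+\tilde h_k\ \leadsto\ h_k^-+\tilde h_k\\&\leadsto\ h_k^-+h_k^+\ \leadsto\ f_{s_0}(k)\ \leadsto\ f(k).\end{aligned}$$

Note that a map whose $i$th component is a continuous nondecreasing function of $x_i$ is the gradient of a $C^1$ convex function. The five arrows are justified as follows.

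1. Apply Lemma 7.2 with $D=D([0,3])$ and $E=D_-$. The resting part $\mu_k$ determines $k$.
2. Apply Lemma 7.2 with $D=D([-3,0])$, $E=D_+$ and $\beta_k=h_k^-/|h_k^-|$. The mass in $D$ is $|h_k^-|$, and $\tilde h_k$ determines $\beta_k$ by (8.1).
3. Apply Lemma 7.1 with $D=D_+$ and $E=D_-$. Take the potential with gradient $(T_{\theta(k)}(x_1),x_2,\dots,x_d)$, with the last $d-1$ components truncated to $[-2,2]$. Normalized to vanish at $0$, it is continuous in $k$ and determined by $h_k^-$.
4. Apply Lemma 7.1 with $D=D([-3,3])$ and $E=\varnothing$. Take the potential with gradient $(x_1-\operatorname{cut}x_1,x_2,\dots,x_d)$, with all components truncated to $[-2,2]$.
5. Apply Lemma 7.3.

*Step 6: conclusion.* Divide $[0,T]$ into four equal intervals. Use zero coefficients on the first, and the rescaled coefficients of Steps 1, 2 and 5 on the others. The resulting coefficients are bounded and continuous, and $A$ does not depend on $m$.

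For each $k\in K$ there is exactly one solution $m^k$ starting from $\nu$ with $m^k_{3T/4}=\mu_k+\frac78\delta_0$, and there are no other solutions. Moreover, $m^k_T=f(k)$. The bijection $m^k\mapsto k=(\Xi^n(m^k_{3T/4}))_n$ is continuous, and its domain is compact by (E). Hence it is a homeomorphism. ∎

### 8.2. The uniformly elliptic case

*Proof of Theorem 3.4 for $\varepsilon>0$.* Let $b,A$ be the coefficients just constructed. They vanish for $t\le t_0=T/4$. Choose $R$ so that $\nu\in\mathcal P(B_R)$ and the coefficients vanish outside $B_R$. Every solution starting in $\mathcal P(B_R)$, at any time, stays there. Let $p_t$ be the density of $\mathcal N(0,\varepsilon tI_d)$.

For $t>0$ and $n\in\mathcal P_2$, let $\mu[t,n]$ minimize

$$\|\mu*p_t\|_{L^2}^2-2\int(\mu*p_t)\,dn$$

over $\mu\in\mathcal P(B_R)$. This functional is jointly continuous and strictly convex in $\mu$. So the minimizer is unique and continuous in $(t,n)$. If $n$ has a density in $L^2$, then $\mu[t,n]*p_t$ is the point of $\mathcal P(B_R)*p_t$ nearest to $n$ in $L^2$.

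With $\mu=\mu[t,n]$, put

$$\tilde b(t,\cdot,n)=\frac{(b(t,\cdot,\mu)\mu)*p_t}{\mu*p_t},\qquad\tilde A(t,\cdot,n)=\varepsilon I_d+\frac{(A(t,\cdot)\mu)*p_t}{\mu*p_t}.$$

These coefficients equal $0$ and $\varepsilon I_d$ for $0<t\le t_0$, and we give them the same values at $t=0$. They are bounded and continuous. Each quotient has the form

$$\frac{\int h(y)\,e^{x\cdot y/(\varepsilon t)}\,w(dy)}{\int e^{x\cdot y/(\varepsilon t)}\,w(dy)},$$

with $h$ uniformly bounded and $w$ a positive measure on $B_R$. Hence its derivatives in $x$ of each order are bounded uniformly for $t\ge t_0$.

Let $L$ and $\tilde L$ be the generators with coefficients $(b(t,\cdot,\mu),A(t,\cdot))$ and $(\tilde b,\tilde A)(t,\cdot,n)$. By construction,

$$\tilde L^*(\mu*p_t)=(L^*\mu)*p_t+\mu*\partial_tp_t .\tag{8.2}$$

Since $\mu[t,m_t*p_t]=m_t$, the map $m\mapsto(m_t*p_t)_t$ is a continuous injection of $\mathcal S_{b,A}(\nu)$ into $\mathcal S_{\tilde b,\tilde A}(\nu)$. It remains to show that it is onto.

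Let $n\in\mathcal S_{\tilde b,\tilde A}(\nu)$. Then $n_t=\nu*p_t$ for $t\le t_0$. On $[t_0,T]$, the flow $n$ solves a linear uniformly parabolic equation with a Schwartz initial density. Its coefficients are continuous and have bounded spatial derivatives of all orders. Solvability in Sobolev spaces and uniqueness by duality give

$$n\in C([t_0,T];H^2)\cap C^1([t_0,T];L^2).$$

Let $u(t)$ be the squared $L^2$ distance from $n_t$ to $\mathcal P(B_R)*p_t$. This function is continuous, and $u(t_0)=0$. Fix $t\in[t_0,T)$, and put $\mu=\mu[t,n_t]$ and $w=n_t-\mu*p_t$.

By (E), the equation with coefficients $b,A$ has a solution $(\mu_s)_{s\ge t}$ starting from $\mu$. The curve $s\mapsto\mu_s*p_s$ lies in $\mathcal P(B_R)*p_s$. By (8.2), its right derivative in $L^2$ at $s=t$ is $\tilde L^*(\mu*p_t)$. Using this curve as a competitor, we bound the upper right Dini derivative of $u$:

$$D^+u(t)\le2\langle w,\tilde L^*w\rangle=-\int\tilde A\nabla w\cdot\nabla w\,dx+\int\Big(\tfrac12\sum_{i,j}\partial_{ij}\tilde A_{ij}-\operatorname{div}\tilde b\Big)w^2\,dx\le Cu(t).$$

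Hence $u=0$. So $n_t=m_t*p_t$ for the continuous flow $m_t=\mu[t,n_t]$, $m_0=\nu$. By (8.2), the equation for $n$ reads

$$\partial_t(m_t*p_t)=(L_t^*m_t)*p_t+m_t*\partial_tp_t .$$

Taking Fourier transforms and dividing by the nonvanishing transform of $p_t$ gives $\partial_tm_t=L_t^*m_t$. Thus $m\in\mathcal S_{b,A}(\nu)$.

The solutions of the new equation are therefore exactly the flows $(m^k_t*p_t)_t$, $k\in K$, and they end at $f(k)*p_T$. ∎

### 8.3. Reachable sets

*Proof of Corollary 3.5.* Condition 1 implies condition 3 by Theorem 3.3, because $m\mapsto m_T$ is continuous. Condition 3 implies condition 2 by Theorem 3.4 with $\varepsilon=0$. Condition 2 is a special case of condition 1.

For the last two assertions, necessity again follows from Theorem 3.3. For sufficiency, note that every compact metric space embeds in $\mathbb I^{\mathbb N}$. This cube embeds in $\mathcal P(B_1)$ by moving countably many atoms within disjoint balls, as in Section 8.1. Now apply Theorem 3.4 with $\varepsilon>0$, and use that convolution with a Gaussian is continuous and injective. ∎

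**Remark 8.1.** The dyadic solenoid $\{(z_j)_{j\ge0}:\ |z_j|=1,\ z_j=z_{j+1}^2\}$ is compact and connected, but it is not homeomorphic to any reachable set under Hypothesis 3.2; compare [19].

Indeed, let $(f_j)$ be a continuous map from an $R_\delta$-set $K$ to the solenoid. By Step 1 of the proof of Proposition 5.1, $f_0$ is null-homotopic in $\mathbb C\setminus\{0\}$. So $f_0=e^{\mathrm iu}$ for a continuous real function $u$. Each function $f_je^{-\mathrm iu/2^j}$ takes finitely many values and is therefore constant. Thus the image of $K$ is a continuous image of the interval $u(K)$. It is path-connected, whereas the solenoid is not.

**Remark 8.2.** The exact characterization in Corollary 3.5 concerns measures carried by a common ball. For measures with unbounded supports, the growth conditions also restrict the tails that can be reached. For those we have determined the possible reachable sets only up to homeomorphism.
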